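# A Short Proof of the Bound on the Cost of Not Splitting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a network with $L$ links and $N$ users, each of which has finitely many paths and receives a positive rate. Wang, Tan, Xu and Tang proved that any feasible aggregate utility can be achieved on at most $N+L$ paths. They deduced that single-path routing loses at most $\min(L,N)$ times the largest loss of one user. We prove both statements in a few lines, using only the fact that more than $m$ vectors in $\mathbf{R}^m$ are linearly dependent. No polyhedral theory, compactness or concavity is needed. The argument is a streamlined form of Carathéodory's exchange, in which one division replaces the sign selection and the ratio test. A variant gives the path count $N+L-1$, which is best possible.**

## I. Introduction

A user that may spread its traffic over several paths can exploit capacity that a single path cannot reach. When rates and routes are optimized together, forbidding such spreading may therefore lower the aggregate utility. Wang, Tan, Xu and Tang [1] call this loss the "cost of not splitting". Their main result has two parts: $N+L$ paths suffice for multipath routing [1, Theorem 4], and consequently at most $L$ users contribute to the loss [1, Theorem 7].

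Two routes to such results are known. The first passes through extreme points. The proof in [1] selects a vertex of a polytope of allocations and counts its active constraints. It relies on the existence of vertices and on their characterization by linearly independent active constraints. Udell and Boyd [2] and Bi and Tang [3] also use extreme points, and obtain finer bounds for general separable problems. Earlier, Chen and Baras [4] showed that when users far outnumber bottleneck links, only a small fraction of them need to split.

The second route passes through the Shapley–Folkman lemma, which Aubin and Ekeland [5] applied to duality gaps. The shortest proof of that lemma known to us is Zhou's [6]. It adds one coordinate per summand and applies Carathéodory's theorem for cones. A recent self-contained account is [7, Lemmas 6 and 7].

This paper asks how little is needed to prove the theorem of [1] from scratch. Our proof is closest to the second route. We describe a change of allocation by the *fraction* of its traffic that each path gives up. Nonnegativity then says that no fraction exceeds one, and emptying a path says that some fraction equals one. Dividing a linear dependence by its coefficient of largest absolute value achieves both at once.

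The extent of the simplification should be stated plainly. Compared with [1], all polyhedral theory disappears. Compared with the Carathéodory proof, the saving is modest: the sign selection and the step-size computation are gone, but the exchange principle is the same. That principle is classical, as is normalizing by a largest coefficient, and we claim neither as new. The extra coordinates for users are as in [1], [6], and the final rounding is that of [1].

Section II fixes the model. Section III contains the whole proof and compares it with the earlier ones. Section IV saves one more path, Section V gives examples, and Section VI concludes.

## II. Model and Notations

There are $L\ge1$ links with finite positive capacities $c=(c_l)$, and $N\ge1$ users. User $i$ has $K^i\ge1$ paths, each containing at least one link. They are recorded in an $L\times K^i$ zero-one matrix $R^i$, and $R=[\,R^1\ \cdots\ R^N\,]$. Paths of different users are counted separately.

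An allocation $x\ge0$ assigns a rate $x_p$ to every path $p$, and it *uses* $p$ if $x_p>0$. Write $x^i$ for the block of user $i$. The rate of this user is $\|x^i\|_1$, and the link loads are the entries of $Rx$. An allocation is *feasible* if $Rx\le c$ and, as in [1], every user has a positive rate. A user *splits* if it uses more than one path. An allocation is *single-path* if no user splits.

User $i$ has a nondecreasing utility function $U^i:(0,\infty)\to\mathbf{R}$, and the aggregate utility is

$$U(x)=\sum_i U^i(\|x^i\|_1).$$

This includes the strictly increasing concave utilities of [1]. Let $opt_M$ be the supremum of $U$ over feasible allocations, and $opt_S$ its supremum over feasible single-path allocations. Both are finite, since small single-path allocations are feasible and all rates are bounded. Monotonicity is used only for this finiteness.

The largest loss that user $i$ can suffer by keeping only its busiest path is

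$$\rho^i=\sup\{\,U^i(\|z\|_1)-U^i(\|z\|_\infty)\mid z\ge0,\ z\ne0,\ R^iz\le c\,\}\ \ge 0. \tag{1}$$

Finally, for each path $p$, let $a_p\in\mathbf{R}^{N+L}$ have one coordinate per user, followed by one per link. It equals $1$ at the owner of $p$ and at the links of $p$, and $0$ elsewhere. Then

$$Ax:=\sum_p x_pa_p$$

lists the user rates and the link loads of $x$. In particular, $Ax$ determines both the feasibility and the aggregate utility of an allocation.

## III. General Bound of the Performance Gap

### A. Number of paths

**Theorem 1** ([1, Theorem 4]). *For every feasible allocation $\tilde x$, there is a feasible allocation $x$ with the same user rates and link loads, hence the same aggregate utility, that uses at most $N+L$ paths. At most $L$ users split under $x$.*

*Proof:* Among the allocations $x\ge 0$ with $Ax=A\tilde x$, take one that uses the fewest paths. If it uses more than $N+L$, then the vectors $x_pa_p\in\mathbf{R}^{N+L}$ of the used paths satisfy a nontrivial relation

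$$\sum_p\theta_p\,x_pa_p=0. \tag{2}$$

Divide (2) by a coefficient of largest absolute value, so that every $\theta_p$ is at most $1$ and one of them equals $1$. The rates $(1-\theta_p)x_p$ are then nonnegative, have the same image under $A$, and use fewer paths. This is a contradiction.

Each of the $N$ users uses at least one path, so at most $L$ of them use a second. ■

If $\tilde x$ is optimal, then so is $x$. Optimal multipath routing thus needs at most $L$ paths beyond the $N$ paths of single-path routing.

### B. Loss of utility

**Theorem 2** ([1, Theorem 7]). *Every network as in Section II satisfies*

$$opt_M-opt_S\le\min(L,N)\,\max_i\rho^i. \tag{3}$$

*Proof:* Given a feasible $\tilde x$, take $x$ from Theorem 1 and let $S$ be its set of splitting users. Let each user keep one busiest path at its current rate and drop the others. No load increases and every rate stays positive, so the result is a feasible single-path allocation.

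A user outside $S$ loses nothing. A user $i\in S$ loses at most $\rho^i$ by (1), because $R^ix^i\le c$. Hence

$$U(\tilde x)=U(x)\le opt_S+\sum_{i\in S}\rho^i. \tag{4}$$

Now use $|S|\le\min(L,N)$ and take the supremum over $\tilde x$. ■

This completes the proof of the main result of [1]. We have not used concavity, the existence of an optimal allocation, or the standing assumption $\sum_iK^i>N+L$ of that paper.

### C. Comparison with earlier proofs

Table I lists what each argument needs in order to reach the count $N+L$. The passage from this count to (3) can be made in the same way in all three cases.

TABLE I. Steps leading to the path count

| | Vertex proof [1] | Carathéodory proof [6], [7] | Theorem 1 |
|---|---|---|---|
| Object chosen | A vertex of a polytope | A representation with fewest terms | An allocation with fewest paths |
| Facts invoked | Existence of a vertex; its characterization by active constraints | Dimension count | Dimension count |
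| Removal of a path | Contained in the facts invoked | Arrange a positive coefficient; minimize a ratio over the positive coefficients; take a step of that length | One division |

**Remark 1.** The dimension count is not an artifact of our method. For arbitrary zero-one routing matrices, the path count itself implies a statement of this kind.

To see this, give one user $L+2$ paths, all of the same length. Let $\tilde x$ put rate $1$ on each, and set the capacity of every used link equal to its load. Suppose that a feasible $x$ has the same user rate and uses at most $L+1$ paths. Then $Rx\le R\tilde x$, and both sides have the same sum of entries because the paths have equal length. Thus $R(x-\tilde x)=0$ with $x\neq\tilde x$, and the $L+2$ columns of $R$ are linearly dependent.

## IV. Saving One More Path

A link load may be allowed to decrease, so one of the equations in (2) can be traded for a choice of sign. This device appears in Bi and Tang [3, Corollary 4]. The path count below also follows from that corollary, although their routing bounds are stated with $L$ rather than $L-1$. We give a direct proof.

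**Theorem 3.** *For every feasible allocation $\tilde x$, there is a feasible allocation with the same user rates that uses at most $N+L-1$ paths. Moreover, $opt_M-opt_S$ is at most the sum of the $\min(L-1,N)$ largest of the numbers $\rho^i$.*

*Proof:* Among the feasible allocations with the user rates of $\tilde x$, let $x$ use the fewest paths. Suppose that it uses at least $N+L$. The vectors $x_pa_p$ of the used paths become linearly dependent when their last coordinate is deleted. Hence there is $\theta\ne0$, indexed by the used paths, with

$$\sum_p\theta_p\,x_pa_p=(0,\dots,0,\delta)^T. \tag{5}$$

Replacing $\theta$ by $-\theta$ if necessary, assume $\delta\ge0$.

Adding the first $N$ coordinates of (5) gives $\sum_p\theta_px_p=0$. Since these $x_p$ are positive, $\max_p\theta_p>0$, and we divide (5) by this maximum. The rates $(1-\theta_p)x_p$ are now nonnegative, preserve every user rate, raise no link load, and use fewer paths. This is a contradiction.

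Therefore $x$ uses at most $N+L-1$ paths, and at most $\min(L-1,N)$ users split. The derivation of (4) applies to this $x$ and gives the second claim. ■

## V. Examples

### A. One exchange

Three users share two parallel links of capacities $4$ and $6$, with

$$x^1=(1,3),\qquad x^2=(2,2),\qquad x^3=(1,1).$$

Six paths are used, while $N+L=5$. Relation (2) holds with

$$\theta^1=(1,-\tfrac13),\qquad \theta^2=(-\tfrac12,\tfrac12),\qquad \theta^3=(0,0),$$

and it is already normalized. The new rates are $(0,4)$, $(3,1)$ and $(1,1)$. They give the same user rates and link loads on five paths.

### B. Networks that need $N+L-1$ paths

Fix any $N,L\ge1$. Take $L$ parallel links, each available to every user as a one-link path. Let $U^i=\log$ for all $i$, and set

$$c_l=\frac1L\quad(l<L),\qquad c_L=N-\frac{L-1}{L}.$$

The total capacity is $N$, and sharing each link equally gives every user rate $1$. By the inequality of arithmetic and geometric means, an allocation is optimal exactly when all user rates equal $1$. Every optimal allocation therefore saturates all links.

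The first $L-1$ links have total capacity less than $1$, so all $N$ users must use link $L$. Each of the other $L-1$ links must also be used by some user. Every optimal allocation thus uses at least $N+L-1$ paths, and the path count in Theorem 3 cannot be lowered.

## VI. Conclusion

The bound of Wang, Tan, Xu and Tang follows from one linear dependence among the used paths, one division, and rounding each user to its busiest path. Allowing one link load to decrease gives the exact worst-case path count $N+L-1$ and replaces $L$ by $L-1$ in the bound on the loss. We have shown that the path count is tight, but we make no such claim for the bound on the loss.
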